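# A MONOTONE PROJECTION METHOD FOR FIXED POINTS ON MEDIAN-STABLE SUBSETS OF $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone projection method is constructed on closed separable subsets of real $L^1$ that are stable under pointwise medians, such as $L^1[0,1]$ and its order intervals. It converges in norm to a common fixed point of any countable family of closed asymptotically quasi-nonexpansive mappings with known constants, provided that such a point exists. For any prescribed $\kappa>2$, the limit is at most $\kappa$ times as far from the anchor as the common fixed point set is. Two impossibility results are proved for deterministic methods that tolerate small evaluation errors, already for one nonexpansive mapping: no factor $\kappa<2$ can be guaranteed on $L^1[0,1]$, and convergence cannot be guaranteed on a certain hyperplane section of an order interval.

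**Keywords.** Asymptotically quasi-nonexpansive mapping; Monotone projection; Median; The space $L^1$; Fixed point.

## 1. Introduction-preliminaries

Let $C$ be a nonempty closed subset of a real Banach space, and write $F(T)$ for the set of fixed points of $T:C\to C$. We call $T$ *closed* if its graph is closed, and *nonexpansive* if it is $1$-Lipschitz. We call it *asymptotically quasi-nonexpansive with constants* $k_m$ if $F(T)\ne\emptyset$, $1\le k_m\to1$, and
$$\|T^mx-p\|\le k_m\|x-p\|,\qquad x\in C,\ p\in F(T),\ m\ge1.$$
An asymptotically nonexpansive mapping in the sense of Goebel and Kirk [1] is closed, and it is asymptotically quasi-nonexpansive if it has a fixed point.

There are two standard ways to approximate a fixed point in norm. The first is Halpern's iteration [2],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .$$
With $\alpha_n=1/(n+1)$, it converges for nonexpansive mappings with a fixed point on closed convex subsets of uniformly smooth spaces [3,4,5], and hence in $L^p$ for $1<p<\infty$. The second is to project onto outer approximations of $F(T)$, as in [6,7]. Takahashi, Takeuchi and Kubota [7] proved a result containing the following one.

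**Theorem TTK.** *Let $C$ be a closed convex subset of a Hilbert space, let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $u\in C$. Then the sequence*
$$\begin{cases}C_1=C,\quad x_1=u,\\ C_{n+1}=\{z\in C_n:\|z-Tx_n\|\le\|z-x_n\|\},\\ x_{n+1}=P_{C_{n+1}}u\end{cases}$$
*converges strongly to $P_{F(T)}u$, where $P$ denotes the metric projection.*

In other Banach spaces these sets $C_n$ need not be convex. Qin, Cho, Kang and Zhou [8] and Lv [9] therefore work with $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, where $J$ is the duality mapping, both in the algorithm and in the hypothesis on the mappings. Lv treats two closed, uniformly asymptotically regular, asymptotically quasi-$\phi$-nonexpansive mappings with a nonempty bounded common fixed point set, in a uniformly convex and uniformly smooth space.

Remark 2.2 of [9] asserts that this theorem applies to $L^p$ for $p\ge1$. The endpoint $p=1$ does not satisfy its hypotheses, and $\phi$ degenerates there: if $x,y\in L^1[0,1]$ are strictly positive probability densities, then $Jy=1$ and $\phi(x,y)=0$.

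Halpern's iteration fails in $L^1$ too. Consider Alspach's mapping [10] on $\{x\in L^1[0,1]:0\le x\le1\}$:
$$Ax(t)=\begin{cases}\min\{2x(2t),1\},&0\le t<\frac12,\\ \max\{2x(2t-1)-1,0\},&\frac12\le t\le1.\end{cases}\tag{1.1}$$
It is an integral-preserving isometry whose only fixed points are $0$ and $1$. All Mann and Halpern iterates started and anchored at $1/2$ have integral $1/2$, so they stay away from $F(A)$.

The positive results known to us in this setting either require more or give less than norm convergence. Ishikawa [11] obtains vanishing residuals in every Banach space, and convergence under compactness. Krengel and Lin [12] study ergodic averages of order-preserving mappings. Lennard [13] proves existence on bounded convex sets that are compact in measure. The recent preprint [14] computes points with small residual in finite-dimensional $\ell_p$ spaces, including $p=1$. We know of no earlier method that converges in norm for every nonexpansive mapping of $L^1[0,1]$ having a fixed point.

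This paper gives such a method. We lift $L^1$ to a Hilbert space in which the cuts become half-spaces, project there, and return to $L^1$ by taking pointwise medians. The main observation is that the median of a solution of the lifted problem is a fixed point unless there are ties, and that the existence of one fixed point allows all ties to be broken. The rest of this section contains the preliminaries. Section 2 contains the convergence theorem and the results that limit its improvement.

Several tools are borrowed. The embedding of the square root of the $L^1$ metric into Hilbert space goes back to Schoenberg [15]. Lifting a function to its subgraph and recovering it from a level set is used for conservation laws [16] and in convex relaxation [17]. The median plays the role of Edelstein's asymptotic center [18]. Our parameter rule keeps the first unrefuted guess, as in [19], and the negative results use resisting oracles in the spirit of [20]. For computability questions in uniformly convex spaces, see [21].

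From now on $(\Omega,\mu)$ is a $\sigma$-finite measure space, and $\|\cdot\|$ is the norm of real $L^1=L^1(\mu)$. A set $C\subset L^1$ is *median-stable* if
$$\operatorname{med}(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)\in C,\qquad x,y,z\in C.$$

**Remark 1.1.** Every set closed under $\wedge$ and $\vee$ is median-stable. This includes $L^1$, its positive cone and all order intervals. Every nonexpansive retract of $L^1$ is also median-stable. Indeed, $\operatorname{med}(x,y,z)$ is the unique minimizer of the sum of the distances to $x,y,z$, so a nonexpansive mapping that fixes these three points fixes their median.

Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\Omega\times\mathbb R$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\nu)$ and $L^2(\nu)$. For $x\in L^1$, let $\chi(x)$ be the indicator of $\{(t,s):s<x(t)\}$. Then
$$\|\chi(x)-\chi(y)\|_2^2=\|\chi(x)-\chi(y)\|_1=\|x-y\|.\tag{1.2}$$
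Thus $\chi$ maps $L^1$ into the affine Hilbert space $H=\chi(0)+L^2(\nu)$. For fixed $x,y$, the expression $\|G-\chi(x)\|_2^2-\|G-\chi(y)\|_2^2$ is a continuous affine function of $G\in H$.

Let $D$ be the closed convex hull of $\chi(C)$ in $H$. Each $G\in D$ is an almost everywhere limit of convex combinations of elements of $\chi(C)$. It therefore has a version with values in $[0,1]$ that is nonincreasing in $s$. The indicator of $\{G>1/2\}$ differs from $\chi(0)$ only where $|G-\chi(0)|\ge1/2$, which is a set of finite measure. Hence there is a unique $M(G)\in L^1$ such that
$$\chi(M(G))=1_{\{G>1/2\}}\quad\text{a.e.}$$
We call $M(G)$ the *median* of $G$. We say that $G$ is *untied* if $\nu\{G=1/2\}=0$.

**Lemma 1.2.** *Let $C\subset L^1$ be closed and median-stable, let $G\in D$ be untied, and put $x=M(G)$.*

(a) *If $z_n\in L^1$ and $\limsup_n\|G-\chi(z_n)\|_2\le\|G-\chi(x)\|_2$, then $z_n\to x$.*

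(b) *If $G_n\in D$ and $G_n\to G$, then $M(G_n)\to x$.*

(c) *The point $x$ belongs to $C$.*

**Proof.** For any $G\in D$, untied or not, and any $z\in L^1$, expanding the squares gives
$$\|G-\chi(z)\|_2^2-\|G-\chi(M(G))\|_2^2=\int|2G-1|\,|\chi(z)-\chi(M(G))|\,d\nu.\tag{1.3}$$
For $0<\eta<1/2$ it follows that
$$\|z-x\|\le\nu\{|G-\tfrac12|\le\eta\}+\frac{\|G-\chi(z)\|_2^2-\|G-\chi(x)\|_2^2}{2\eta}.$$
The first term is finite and tends to zero with $\eta$. This proves (a).

By (1.3), $\chi(M(G_n))$ is a nearest point of $\chi(L^1)$ to $G_n$. Hence
$$\|G-\chi(M(G_n))\|_2\le\|G-\chi(x)\|_2+2\|G-G_n\|_2,$$
and (b) follows from (a).

The averages $G'=N^{-1}\sum_{i=1}^N\chi(z_i)$, with $N$ odd and $z_i\in C$ not necessarily distinct, are dense in $D$. By (b), it suffices for (c) to show that $M(G')\in C$. We use the classical amplification of a majority vote. Let $Z_0$ be drawn uniformly from the list $z_1,\dots,z_N$, and let $Z_{l+1}$ be the median of three independent copies of $Z_l$. All values of $Z_l$ lie in $C$. Moreover, $\mathbb E\chi(Z_l)=g^l(G')$, where $g^l$ is the $l$th iterate of $g(a)=3a^2-2a^3$. These iterates tend to $0$ on $[0,1/2)$ and to $1$ on $(1/2,1]$. The function $G'$ never equals $1/2$, and it equals $0$ or $1$ outside a set of finite measure. Therefore
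$$\mathbb E\|Z_l-M(G')\|=\int|g^l(G')-1_{\{G'>1/2\}}|\,d\nu\longrightarrow0.$$
Since $C$ is closed, $M(G')\in C$. $\square$

To detect ties, we use
$$\tau_h(G)=\big\|(1-h|G-\tfrac12|)^+\big\|_2,\qquad h=2,3,\dots.$$
The function $\tau_h$ vanishes at $\chi(0)$ and is $h$-Lipschitz on $H$. By dominated convergence,
$$\tau_h(G)^2\downarrow\nu\{G=\tfrac12\}\qquad(h\to\infty).\tag{1.4}$$

**Lemma 1.3.** [10,22] *The mapping $A$ in (1.1) is an integral-preserving isometry with $F(A)=\{0,1\}$. The mapping $x\mapsto1-Ax$ has no fixed point.*

**Proof.** The functions $\min\{2a,1\}$ and $\max\{2a-1,0\}$ are nondecreasing and have sum $2a$. This shows that $A$ preserves integrals and distances. The measure of $\{0<Ax<1\}$ is at most half that of $\{0<x<1\}$, so a fixed point of either mapping is an indicator. On indicators, $Ax(t)=x(2t\bmod1)$. In both cases the fixed point is thus invariant under the ergodic map $t\mapsto4t\bmod1$, and so it is $0$ or $1$. These two points are fixed by $A$ and exchanged by $1-A$. $\square$

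For the negative results we need a definition. A *method* on a closed subset $C$ of a Banach space is a deterministic rule of the following kind. At step $n$, using the previous answers, it chooses $z_n\in C$ and a tolerance $\eta_n>0$. It receives an answer in $C$ and outputs a point $x_n$ of the space. Its computations are otherwise unrestricted. A run is *admissible for $T$* if the $n$th answer is within $\eta_n$ of $Tz_n$ for every $n$. The method *solves $T$* if the outputs of every admissible run converge weakly to a fixed point of $T$.

**Lemma 1.4.** *Let $W$ be a closed subset of a Banach space, and let $T_w:C\to C$, $w\in W$, satisfy*
$$\sup_{z\in C}\|T_wz-T_{w'}z\|\le2\|w-w'\|.\tag{1.5}$$
*Suppose that parameters $w^1,w^2,\dots$ are chosen successively, and that the permitted choices of $w^{k+1}$ come arbitrarily close to $w^k$. Suppose that a method solves every $T_{w^k}$ that can arise. Let $\Lambda$ be a continuous linear functional. Then the choices can be made so that $w^k\to w\in W$ and some admissible run for $T_w$ satisfies*
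$$|\Lambda(x_{n_k}-q_k)|<1/k,\qquad n_1<n_2<\cdots,$$
*where $q_k$ is the weak limit of an admissible run for $T_{w^k}$.*

**Proof.** In phase $k$, answer with exact values of $T_{w^k}$. We shall ensure that all earlier answers are admissible for this mapping. If the phase continued forever, the outputs would then converge weakly to some $q_k$. End it at a time $n_k>n_{k-1}$ at which the required inequality holds, where $n_0=0$.

Put $\rho_k=\min\{1,\eta_1,\dots,\eta_{n_k}\}$, and choose $w^{k+1}$ within $2^{-k-1}\rho_k$ of $w^k$. The parameters converge. By (1.5), an answer given in phase $k$ differs from the corresponding value of any later mapping, or of the limit mapping, by at most $\sum_{l\ge k}2^{-l}\rho_l\le\rho_k$. It therefore remains admissible. $\square$

## 2. Main results

**Theorem 2.1.** *Let $C\subset L^1$ be closed, separable and median-stable. For $i\ge1$, let $T_i:C\to C$ be closed and asymptotically quasi-nonexpansive with constants $k_{i,m}$, and assume that $F=\bigcap_iF(T_i)\ne\emptyset$. Fix $u\in C$, $0<\varepsilon\le1$, and a sequence $y_0=u,y_1,y_2,\dots$ in $C$ each of whose tails is dense in $C$. Let $v^n_{ijm}\in L^1$ satisfy $\|v^n_{ijm}-T_i^my_j\|\le1/n$. Put $K_0=D\times[0,\infty)$, and for $n\geq1$ let $K_n$ consist of those $(G,r)\in K_{n-1}$ for which*
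$$\|G-\chi(v^n_{ijm})\|_2^2\le\|G-\chi(y_j)\|_2^2+(k_{i,m}-1)(r+\|y_j-u\|)+\tfrac1n\tag{2.1}$$
*whenever $1\le i,m\le n$ and $0\le j\le n$. Given $\theta_n\in[0,1]$, define*
$$\begin{cases}
(G_{j,n},r_{j,n})=\operatorname*{argmin}\limits_{(G,r)\in K_n}\big\{\|G-\chi(y_j)\|_2^2+2^{-j}\varepsilon r\big\},\quad 0\le j\le n,\\[2mm]
c_{j,n}=\dfrac{2^{-j}\varepsilon\min\{1,\|G_{0,n}-\chi(u)\|_2\}}{1+\|G_{j,n}-G_{0,n}\|_2+r_{j,n}},\quad 1\le j\le n,\\[3mm]
\Gamma_n(\theta)=G_{0,n}+\sum_{j=1}^nc_{j,n}\theta^j(G_{j,n}-G_{0,n}),\\[1mm]
x_n=M(\Gamma_n(\theta_n)).
\end{cases}$$

(a) *There is an at most countable set $\Theta\subset[0,1]$, independent of $\{\theta_n\}$, with the following property. If $\theta_n\to\theta\notin\Theta$, then $\{x_n\}$ converges in norm to a point $q\in F$, and*
$$\|q-u\|\le\big(1+(1+2\varepsilon)^3\big)\operatorname{dist}(u,F).\tag{2.2}$$

(b) *The following rule always produces such a sequence $\{\theta_n\}$. Fix an enumeration of the triples $(I,h,N)$, where $I\subset[0,1]$ is a nondegenerate closed interval with rational endpoints and $h\ge2$, $N\ge1$ are integers. At stage $n$ put $I_{0,n}=[0,1]$. For $l=1,\dots,n$, let $I_{l,n}$ be the interval of the first triple satisfying*
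$$I\subset I_{l-1,n},\qquad|I|\le2^{-l},\qquad\tau_h(\Gamma_m(\theta))\le2^{-l}\quad(\theta\in I,\ N\le m\le n).\tag{2.3}$$
*Let $\theta_n$ be the midpoint of $I_{n,n}$.*

**Proof.** First, we show that the scheme is well defined and that the minimizers converge. Each inequality (2.1) is affine and continuous in $(G,r)$, so $K_n$ is closed and convex. For $p\in F$,
$$\|p-v^n_{ijm}\|\le\|p-y_j\|+(k_{i,m}-1)(\|p-u\|+\|y_j-u\|)+\tfrac1n .$$
By (1.2), the pair $(\chi(p),\|p-u\|)$ belongs to $K=\bigcap_nK_n$.

Put $f_j(G,r)=\|G-\chi(y_j)\|_2^2+2^{-j}\varepsilon r$. This function is continuous, convex and coercive on $K_n$, so it attains its minimum there. The first component of the minimizer is unique by strict convexity, and the minimum value then determines the second. The first-order optimality condition gives
$$f_j(G,r)\ge f_j(G_{j,n},r_{j,n})+\|G-G_{j,n}\|_2^2,\qquad(G,r)\in K_n.\tag{2.4}$$
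For fixed $j$, the minimum values are nondecreasing in $n$ and bounded, because $K\neq\emptyset$. Applying (2.4) to later minimizers shows that $\{G_{j,n}\}_n$ is Cauchy. Since the minimum values converge, so does $\{r_{j,n}\}_n$. Denote the limit pair by $(G_j,r_j)$; it lies in $K$. From (2.4) we also obtain
$$\|G_j-\chi(y_j)\|_2^2+\|G_j-\chi(p)\|_2^2\le\|p-y_j\|+2^{-j}\varepsilon\|p-u\|,\qquad p\in F.\tag{2.5}$$

Put $\delta=\varepsilon\min\{1,\|G_0-\chi(u)\|_2\}$ and $c_j=\lim_nc_{j,n}$. For $\theta\in[0,1]$ define
$$(\Gamma(\theta),r(\theta))=(G_0,r_0)+\sum_{j\ge1}c_j\theta^j\big((G_j,r_j)-(G_0,r_0)\big).$$
The normalization of the coefficients makes this series absolutely convergent. Since $\sum_jc_j\le1$, its partial sums are convex combinations of points of $K$. Thus
$$(\Gamma(\theta),r(\theta))\in K,\qquad\|\Gamma(\theta)-G_0\|_2\le\delta.\tag{2.6}$$
Similarly $\Gamma_n(\theta)\in D$, so $x_n$ is defined. The $j$th summand of $\Gamma_n(\theta)$ has norm at most $2^{-j}$. Hence $\Gamma_n\to\Gamma$ uniformly on $[0,1]$, and $\Gamma$ is continuous.

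Next, we show that
$$\Theta=\{\theta\in[0,1]:\Gamma(\theta)\text{ is not untied}\}$$
is at most countable. If $\delta=0$, then $\Gamma(\theta)=\chi(u)$ and $\Theta$ is empty. Assume that $\delta>0$, so that every $c_j$ is positive. Choose $p\in F$ and indices $j_l\to\infty$ with $y_{j_l}\to p$. By (2.5), $G_{j_l}\to\chi(p)$. Since $\chi(p)$ takes only the values $0$ and $1$, the set on which all the $G_j$ equal $1/2$ is null.

Fix versions of the $G_j$ with values in $[0,1]$. At each point $(t,s)$ outside that null set,
$$\theta\longmapsto G_0(t,s)-\tfrac12+\sum_{j\ge1}c_j\theta^j\big(G_j(t,s)-G_0(t,s)\big)$$
is a nonzero power series with radius of convergence at least $2$. It has finitely many zeros in $[0,1]$. Thus almost every point belongs to only finitely many of the sets $E_\theta=\{\Gamma(\theta)=1/2\}$. Let $\nu'$ be a probability measure equivalent to $\nu$. If $\Theta$ were uncountable, there would be $a>0$ and a sequence of distinct parameters $\theta$ with $\nu'(E_\theta)\ge a$. The set of points belonging to infinitely many of these sets would have $\nu'$-measure at least $a$, a contradiction.

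Now let $\theta_n\to\theta\notin\Theta$, and put $G=\Gamma(\theta)$ and $q=M(G)$. Since $\Gamma_n(\theta_n)\to G$, Lemma 1.2 gives $x_n\to q\in C$. We show that $q\in F$. By (2.6), we may let $n\to\infty$ in (2.1) to obtain, for all $i,j,m$,
$$\|G-\chi(T_i^my_j)\|_2^2\le\|G-\chi(y_j)\|_2^2+(k_{i,m}-1)(r(\theta)+\|y_j-u\|).\tag{2.7}$$
Fix $i$, and choose points $z_m$ from $\{y_j\}$ with $z_m\to q$. Apply (2.7) at $z_m$, once with exponent $m$ and once with exponent $m+1$. In both cases the right side tends to $\|G-\chi(q)\|_2^2$. Lemma 1.2(a) yields
$$T_i^mz_m\to q,\qquad T_i(T_i^mz_m)\to q.$$
Since $T_i$ is closed, $T_iq=q$.

To prove (2.2), take $p\in F$ and put $d=\|p-u\|$ and $Q=\frac12(\chi(u)+\chi(p))$. By (2.5) with $j=0$ and the parallelogram law,
$$\|G_0-Q\|_2^2\le\tfrac14(1+2\varepsilon)d,\qquad\delta\le\varepsilon\sqrt{(1+2\varepsilon)d}.$$
Together with (2.6), this gives $4\|G-Q\|_2^2\le(1+2\varepsilon)^3d$. The set where $\chi(p)\ne\chi(u)$ has measure $d$. Outside this set $Q=\chi(u)$, and there $\chi(q)\ne\chi(u)$ forces $|G-Q|\ge1/2$. Therefore
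$$\|q-u\|\le d+4\|G-Q\|_2^2\le\big(1+(1+2\varepsilon)^3\big)d.$$
Taking the infimum over $p$ proves (a).

Finally, we prove (b). A triple satisfying (2.3) always exists, because the last condition is vacuous for $N>n$. We show by induction on $l$ that the triple chosen at level $l$ is eventually independent of $n$.

Suppose that $I_{l-1,n}=I_{l-1}$ for $n\ge n_0$. Choose $\theta\notin\Theta$ in the interior of $I_{l-1}$. By (1.4), $\tau_h(\Gamma(\theta))<2^{-l}$ for some $h$. By continuity and uniform convergence, some triple $(I,h,N)$ satisfies (2.3) for every $n\ge n_0$. A triple that fails (2.3) at a stage $n\ge n_0$ fails at all later stages. Hence the first triple that never fails from $n_0$ on is eventually always chosen. Call it $(I_l,h_l,N_l)$.

The intervals $I_l$ decrease to a single point $\theta^*$. For each $l$ we have $\theta_n\in I_l$ when $n$ is large, so $\theta_n\to\theta^*$. Letting $m\to\infty$ in (2.3) gives $\tau_{h_l}(\Gamma(\theta^*))\le2^{-l}$. By (1.4), $\nu\{\Gamma(\theta^*)=1/2\}\le4^{-l}$ for all $l$. Thus $\theta^*\notin\Theta$. $\square$

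**Remark 2.2.** Theorem 2.1 requires no asymptotic regularity, order preservation or compactness, and $F$ may be unbounded or nonconvex. By (a), a constant parameter $\theta_n=\theta$ drawn uniformly from $[0,1]$, independently of the data, succeeds with probability one. If all $k_{i,m}=1$, then $r_{j,n}=0$, and the $G_{j,n}$ are ordinary metric projections onto decreasing closed convex subsets of $H$.

**Corollary 2.3.** *Let $C\subset L^1$ be closed, separable and median-stable, let $u\in C$, and let $\kappa>2$. There is one method that solves every nonexpansive $T:C\to C$ with $F(T)\neq\emptyset$. Its outputs converge in norm, and their limit $q$ satisfies $\|q-u\|\le\kappa\operatorname{dist}(u,F(T))$.*

**Proof.** Use Theorem 2.1(b) with $T_i=T$, $k_{i,m}=1$ and $1+(1+2\varepsilon)^3\le\kappa$. Since $T$ is nonexpansive, $m$ successive evaluations with tolerance $1/(mn)$ give $T^my_j$ within $1/n$. The last output is repeated until the next stage is complete. $\square$

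In particular, applying this method to the resolvent finds, in norm, a zero of every $m$-accretive operator in separable $L^1$ that has one.

Lemma 1.2 also gives a substitute for the demiclosedness principle.

**Proposition 2.4.** *Let $C\subset L^1$ be closed and median-stable, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. If $z_n\in C$ and $\|z_n-Tz_n\|\to0$, then*
$$\operatorname{dist}(y,F(T))\le2\liminf_{n\to\infty}\|z_n-y\|,\qquad y\in L^1.$$

**Proof.** We may assume that the lower limit is a finite number $d$. Pass to a subsequence along which $\|z_n-y\|\to d$ and $\chi(z_n)$ converges weakly to some $G\in D$. The function $\|\cdot-\chi(y)\|_1$ is convex and lower semicontinuous on $H$, so $\|G-\chi(y)\|_1\le d$. From $\|z_n-Tx\|\le\|z_n-x\|+\|z_n-Tz_n\|$ we obtain
$$\|G-\chi(Tx)\|_2^2\le\|G-\chi(x)\|_2^2,\qquad x\in C,$$
because the difference of the two sides is continuous and affine in $G$.

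For $p\in F(T)$ and $0<\theta<1$, the same inequality holds for $G_\theta=(1-\theta)G+\theta\chi(p)$. The sets $\{G_\theta=1/2\}$ are pairwise disjoint, so $G_\theta$ is untied for arbitrarily small $\theta$. For such $\theta$, Lemma 1.2(c) and (a) show that $q=M(G_\theta)$ is a fixed point. Since $|\chi(q)-\chi(y)|\le2|G_\theta-\chi(y)|$ almost everywhere,
$$\|q-y\|\le2(1-\theta)d+2\theta\|p-y\|.$$
Let $\theta\to0$. $\square$

In Theorem TTK the limit is the nearest fixed point. The next result shows that this feature is necessarily lost in $L^1$.

**Theorem 2.5.** *Let $u\in L^1[0,1]$ and $1\le\kappa<2$. No method in the sense of Section 1 solves every nonexpansive $T:L^1[0,1]\to L^1[0,1]$ with $F(T)\ne\emptyset$ in such a way that each limit $q$ satisfies $\|q-u\|\le\kappa\operatorname{dist}(u,F(T))$. The constant $2$ in Proposition 2.4 is also optimal.*

**Proof.** By translation we may take $u=0$. Let $X=\{-1,1\}^{\mathbb N}$ carry the fair product measure. Write $\xi_j$ for the $j$th coordinate and $\sigma_j$ for the map that changes its sign. Identify $L^1[0,1]$ linearly and isometrically with $L^1(X)\oplus_1L^1(X)$. On $L^1(X)$ put
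$$R_0f(\xi)=-f(-\xi),\qquad R_jf=f\circ\sigma_j\quad(j\ge1).$$
For $w\in\ell^1$ with $w_j\ge0$ and $\sum_jw_j\le1$, let
$$S_wf=f+\sum_{j\ge0}w_j(R_jf-f).$$
This is a linear contraction preserving the set $\{|f|\le1\}$. For bounded $f$,
$$\int f\,(f-S_wf)=\tfrac12\sum_jw_j\int(f-R_jf)^2.$$
Hence $S_wf=f$ if and only if $R_jf=f$ whenever $w_j>0$.

For $|f|\le1$ put $\gamma(f)=(1-f^-,1-f^+)$. The map $\gamma$ is an isometry, and $\|\gamma(f)\|=2-\|f\|$. Let $\pi(a,b)$ be the truncation of $a-b$ to $[-1,1]$. Then $\pi$ is nonexpansive and $\pi\gamma(f)=f$. The mappings $T_w=\gamma S_w\pi$ are therefore nonexpansive, satisfy (1.5), and have
$$F(T_w)=\{\gamma(f):|f|\le1,\ S_wf=f\}.$$

If $w$ has finite support, then $\gamma(\xi_j)$ is a fixed point of norm $1$ for all large $j$. If every $w_j$ is positive, then a bounded fixed point of $S_w$ is constant by the zero-one law, and it is zero because it is fixed by $R_0$. In that case the only fixed point of $T_w$ is $\gamma(0)$, which has norm $2$. On the other hand,
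$$\|\gamma(\xi_j)\|=1,\qquad\|T_w\gamma(\xi_j)-\gamma(\xi_j)\|=2w_j\to0.$$
This proves the assertion about Proposition 2.4.

Suppose that a method as in the statement exists. Let $w^k$ have support $\{0,\dots,k\}$ and sum less than $1$, and obtain $w^{k+1}$ by making the next entry slightly positive. Apply Lemma 1.4 with $\Lambda(a,b)=\int a+\int b$, which equals the norm on the range of $\gamma$. We have $\Lambda(q_k)\le\kappa$, so $\limsup_k\Lambda(x_{n_k})\le\kappa$. All entries of the limit parameter are positive, so the method must give $\Lambda(x_n)\to2$. This is a contradiction. $\square$

Corollary 2.3 applies to the order interval $\{0\le x\le1\}$. One additional linear constraint destroys the conclusion, although the resulting set is convex and weakly compact.

**Theorem 2.6.** *Let $C=\{x\in L^1[0,1]:0\le x\le1,\ \int x=1/2\}$. No method in the sense of Section 1 solves every nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$.*

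**Proof.** First, we construct the mappings. Put $a_k=10^{-k-2}$ for $k\ge1$, and let
$$e=\sum_{k\text{ even}}a_k,\qquad o=\sum_{k\text{ odd}}a_k.$$
Let $Y$ be the disjoint union of copies $X_k$ of the space $X$ above, with masses $2a_k$, and of four atoms $B_1,B_2,B_3,B_4$, with masses
$$\tfrac16,\qquad\tfrac13-e,\qquad\tfrac13-o,\qquad\tfrac16-e-o.$$
Then $Y\times[0,1]$ is a standard nonatomic probability space, which we use in place of $[0,1]$.

Let $\sigma_{kj}$ change the sign of the $j$th coordinate on $X_k$ and fix the rest of $Y$. Let $R_{kj}$ denote composition with $\sigma_{kj}$ in the first variable, and let $A$ act by (1.1) in the second. All these operators commute. For $w\in\ell^1(\mathbb N^2)$ with $w_{kj}\ge0$ and $\sum w_{kj}\le1/2$, put
$$S_wf=f+\sum_{k,j}w_{kj}(R_{kj}f-f),\qquad T_w=AS_w.$$
These are nonexpansive self-mappings of $C$, and (1.5) holds.

Next, we find their fixed points. Suppose that $T_wf=f$ and $w_{kj}>0$. Then $R_{kj}f$ is fixed too, and $g=f-R_{kj}f$ satisfies $R_{kj}g=-g$. The coefficient of the identity in $S_w$ is at least $1/2\ge w_{kj}$, so
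$$\|g\|=\|T_wf-T_wR_{kj}f\|=\|S_wg\|\le(1-2w_{kj})\|g\|.$$
Hence $g=0$. It follows that $S_wf=f$ and $Af=f$. By Lemma 1.3, the fixed points of $T_w$ are exactly the indicators of sets $V\times[0,1]$, where $V$ has measure $1/2$ and is invariant under every $\sigma_{kj}$ with $w_{kj}>0$.

We use only parameters with at most one zero in each row $(w_{kj})_j$. By the zero-one law, $V\cap X_k$ then has measure $d_ka_k$ with $d_k\in\{0,1,2\}$. The value $d_k=1$ is available exactly when row $k$ has a zero. The $X_k$ have total mass less than $0.003$, so the atoms contained in $V$ must form one of the following pairs.

| Atoms in $V$ | Required value of $\sum_kd_ka_k$ |
|---|---|
| $B_1,B_2$ | $e$ |
| $B_3,B_4$ | $e+2o$ |
| $B_1,B_3$ | $o$ |
| $B_2,B_4$ | $2e+o$ |

By uniqueness of decimal expansions with digits $0,1,2$, the first two cases occur exactly when every even row has a zero. The last two occur exactly when every odd row has a zero. Let $\Lambda(f)$ be the mean of $f$ on $B_1\times[0,1]$ plus twice its mean on $B_2\times[0,1]$. Its values in the four cases are $3,0,1,2$, respectively.

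Finally, suppose that a method as in the statement exists. Let $w^k$ have sum less than $1/2$, no zero in row $k$, and exactly one zero in every other row. Obtain $w^{k+1}$ by setting a remote entry of row $k$ to zero and making the zero in row $k+1$ slightly positive. This change can be arbitrarily small in $\ell^1$.

Every $T_{w^k}$ has fixed points. On them $\Lambda$ takes values in $\{0,3\}$ if $k$ is odd, and in $\{1,2\}$ if $k$ is even. Lemma 1.4 therefore gives an admissible run for the limit mapping $T_w$ along which $\Lambda(x_n)$ diverges. Each row is changed at most twice and ends with exactly one zero, so $F(T_w)\ne\emptyset$. This is a contradiction. $\square$

**Remark 2.7.** The auxiliary points $y_j$ in Theorem 2.1 address a real obstruction. On $L^1[0,1]\oplus_1L^1[0,1]$ let
$$T(a,b)=(1-A\hat b,\,1-A\hat a),$$
where the hat denotes truncation to $[0,1]$. This mapping is nonexpansive and fixes $(0,1)$. The diagonal is a closed $T$-invariant vector sublattice containing $(1,1)$, and by Lemma 1.3 it contains no fixed point. Thus no scheme started there can converge to a fixed point using only values of $T$, linear combinations and lattice operations.

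**Remark 2.8.** Theorem 2.1 assumes that its convex subproblems are solved exactly, and it gives no rate of convergence. Theorems 2.5 and 2.6 concern deterministic methods that allow positive tolerances of their own choosing; they make no assertion about methods that depend on exact values of $T$. We do not know whether Corollary 2.3 holds with $\kappa=2$.
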